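# How long does an optimal selection policy compute?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent choosing between a known payoff $\lambda$ and a Bernoulli arm with a uniform prior may simulate the arm at cost $c$ per sample. Hay, Russell, Tolpin and Shimony bounded the number of samples taken by the optimal policy by $\lambda(1-\lambda)/c-3\le 1/(4c)-3$. We determine the true maximum. Its worst case over $\lambda$ lies between $1/(8c)-7$ and $1/(8c)$ for every $c$. For each fixed $\lambda$ it is asymptotic to $\kappa(\lambda)/c$, where $\kappa$ is given by an explicit formula and is discontinuous at every rational other than $1/2$. For irrational $\lambda$, the same constant applies to every prior whose density is positive and continuous at $\lambda$. We also reduce the time needed to compute the optimal policy from $O(c^{-2})$ to $O(c^{-1}\log(1/c))$, and determine the maximum for $k$ uncertain arms to within an asymptotic factor of three.

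## 1 Introduction

An agent that evaluates its options by simulation has to decide when to stop. If samples have a price and the agent has a prior, this decision has an optimal solution. The largest number of samples that the solution can request is then a basic quantity: it is the smallest budget under which the optimal policy can always run to completion.

Hay et al. (2012) study this quantity within the theory of rational metareasoning of Russell and Wefald (1991). They show that it can be infinite. They also prove, in their Theorem 10, that for one uniform Bernoulli arm and a known alternative $\lambda$ it is at most $\lambda(1-\lambda)/c-3$, up to rounding to a nonnegative integer. Their argument finds a depth beyond which no single sample pays for itself. Hay (2016) develops the framework and its bounds on computation further. For normal observations of known variance, a finite bound is due to Chick and Frazier (2012); Chick et al. (2026) review that line of work.

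The question also has a history in statistics, where the model is a Bayes sequential test with linear loss. Moriguti and Robbins (1962) and Simons and Wu (1986) analyze the symmetric case $\lambda=1/2$, and Lindley and Barnett (1965) compute optimal binomial schemes. Ray (1965) gives general bounds on the stage at which a Bayes procedure is truncated, with conditions for their exactness. Mann and Bratcher (1979) extend one of these bounds to paired samples. We have not checked the full texts of these older papers or of Hay's thesis, and we claim no novelty for the case $\lambda=1/2$. We know of no earlier determination of the constant for general $\lambda$, or of the worst case over $\lambda$.

The main difficulty is that the deepest states in which sampling is worthwhile may be unreachable, because the policy stops on every path leading to them. Write $N(\lambda,c)$ for the largest number of samples actually taken with positive probability. Our two main results, Theorems 6 and 8, are
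$$
\frac1{8c}-7<\max_\lambda N(\lambda,c)<\frac1{8c}
\qquad\text{and}\qquad
\lim_{c\to0}cN(\lambda,c)=\kappa(\lambda).
$$
The constant $\kappa(\lambda)$ lies between $\lambda(1-\lambda)/3$ and $\lambda(1-\lambda)/2$. Thus the bound of Hay et al. is asymptotically too large by a factor between two and three at every $\lambda$.

Section 2 locates the states in which the optimal policy samples. Section 3 settles the worst case over $\lambda$, and Section 4 determines $\kappa$. Sections 5 and 6 treat other priors and several uncertain arms.

## 2 On the sampling region of the optimal policy

Throughout, $0<\lambda<1$, $q=1-\lambda$ and $\sigma^2=\lambda q$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\{x\}$ for the fractional part.

**Definition 1.** In the **one-armed Bernoulli problem**, samples are independent Bernoulli($\Theta$) variables given $\Theta\sim\mathrm{Uniform}[0,1]$. The state with $s$ successes and $f$ failures has **level** $n=s+f$ and posterior mean $\mu=(s+1)/t$, where $t=n+2$. The agent may pay $c>0$ for another sample, or stop and receive $\max(\mu,\lambda)$. The optimal policy breaks ties in favor of stopping. Its **horizon** $N(\lambda,c)$ is the largest number of samples it takes with positive probability from the state $(0,0)$.

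Every finite sequence of outcomes has positive probability. Since $\mu$ is a bounded martingale, exchanging successes and failures gives $N(\lambda,c)=N(1-\lambda,c)$.

The optimal policy samples exactly when some policy does strictly better than stopping. To show that it stops, we use the standard *majorant principle*. Suppose that $W$ is a bounded function on a set of states closed under transitions, that $W$ dominates the stopping reward, and that a sample raises $W$ by at most $c$ in expectation. Then the optimal value satisfies $V^*\le W$ on that set. This follows by optional stopping, since policies of infinite expected duration have value $-\infty$.

We describe a state by its **lead**
$$X=t(\mu-\lambda)=s+1-\lambda t .$$
A success adds $q$ to the lead and a failure subtracts $\lambda$. The success probability is $\lambda+X/t$.

For large $t$ the lead therefore resembles the random walk $S_j$, with $S_0=0$, whose independent steps $\xi$ equal $q$ with probability $\lambda$ and $-\lambda$ with probability $q$. Chernoff and Petkau (1976) used a stopping problem for such a walk to relate discrete and continuous stopping boundaries. We attach to the walk a ratio of gain to time, in the manner of Gittins (1979).

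**Definition 2.** The **break-even price** at $x\in\mathbb R$ and the **value at price** $\tau>0$ are
$$
\nu(x)=\sup_{\eta\ge1}\frac{\mathbb E(x+S_\eta)^+-x^+}{\mathbb E\eta},
\qquad
v_\tau(x)=\sup_{\eta\ge0}\mathbb E\big[(x+S_\eta)^+-\tau\eta\big],
$$
where $\eta$ ranges over stopping times of finite mean.

Thus $v_\tau(x)>x^+$ if and only if $\nu(x)>\tau$. Put
$$L\phi(x)=\lambda\phi(x+q)+q\phi(x-\lambda)-\phi(x).$$
Applying $L$ to $x^+$ gives the tent function $g$, equal to $\lambda(q+x)$ on $[-q,0]$, to $q(\lambda-x)$ on $[0,\lambda]$, and to zero elsewhere.

**Theorem 3.**

(a) *Suppose $\phi$ is Lipschitz, and $\phi(y)\ge y^+$ and $L\phi(y)\le\tau$ for all $y$. Then $v_\tau\le\phi$, so $\nu(x)\le\tau$ wherever $\phi(x)=x^+$.*

(b) *The function $\nu$ is positive and 1-Lipschitz, strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. It satisfies $\nu(x)\le\min\big(\sigma^2,\sigma^2/(4|x|)\big)$.*

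(c) *The function $v_\tau$ is finite, convex, nondecreasing and 1-Lipschitz. It satisfies $Lv_\tau\le\tau$, with equality on the closure of $\{\nu>\tau\}$.*

(d) *For fixed $x$, the price $\nu(x)$ is a 1-Lipschitz function of $\lambda$.*

*Proof.* Part (a) is optional stopping for the supermartingale $\phi(x+S_j)-\tau j$, which has bounded increments.

For (b), taking $\phi(y)=y^+$ in (a) gives $\nu\le\max g=\sigma^2$. Next take $\phi(y)=\mathbb E(y-Z)^+$ with $Z$ uniform on $[-h,h]$. This dominates $y^+$, with equality for $|y|\ge h$, and
$$L\phi(y)=\mathbb E g(y-Z)\le\frac1{2h}\int g=\frac{\sigma^2}{4h}.$$
Taking $h=|x|$ gives the second bound.

A large deterministic $\eta$ shows that $\nu>0$. The numerator in Definition 2 is $\mathbb E(x+S_\eta)^+$ for $x\le0$, and by Wald's identity it is $\mathbb E(x+S_\eta)^-$ for $x\ge0$. Hence $\nu$ is convex and 1-Lipschitz on each half-line. A positive convex function on a half-line that vanishes at infinity is strictly monotone.

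For (c), finiteness follows from the preceding majorant with $h=\sigma^2/(4\tau)$. The shape properties pass from $x^+$ to the supremum. The remaining claims follow from continuity and the Bellman equation $v_\tau(x)=\max\big(x^+,\,v_\tau(x)+Lv_\tau(x)-\tau\big)$.

For (d), let $\phi$ be nondecreasing and 1-Lipschitz. The derivative of $L\phi(y)$ with respect to $\lambda$ is almost everywhere
$$\big[\phi(y+q)-\phi(y-\lambda)\big]-\big[\lambda\phi'(y+q)+q\phi'(y-\lambda)\big]\in[-1,1].$$
Take $\phi=v_{\nu(x)}$ for the parameter $\lambda$ and apply (a) for a second parameter $\lambda'$. The price at $x$ for $\lambda'$ is then at most $\nu(x)+|\lambda-\lambda'|$. Now exchange the two parameters. ∎

The break-even price describes the optimal policy to within a bounded number of levels.

**Theorem 4.** *Consider a state of level $n$ and lead $x$.*

(a) *If the optimal policy samples there, then $c(n+3)<\nu(x)$.*

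(b) *For every $R>0$ there is $K=K(\lambda,R)$ such that the optimal policy samples there whenever $|x|\le R$ and $c(n+K)\le\nu(x)$.*

*Proof.* (a) Put $\tau=c(n+3)$ and $v=v_\tau$. On states of level at least $n$, define $W=\lambda+v(X)/t$. This is bounded and dominates the stopping reward $\lambda+X^+/t$.

Let $\Delta=v(X+q)-v(X-\lambda)$. Since $\Delta\in[0,1]$, we have $X\Delta\le X^+\le v(X)$. The next lead $X'$ therefore satisfies
$$
\mathbb E\,v(X')=v(X)+Lv(X)+\frac{X\Delta}{t}\le\frac{t+1}{t}\,v(X)+\tau .
$$
So a sample raises $W$ by at most $\tau/(t+1)\le c$ in expectation, and $V^*\le W$. If $\nu(x)\le\tau$, then $W$ equals the stopping reward in the given state, and the policy stops.

(b) Let $\tau_*>0$ be the minimum of $\nu$ on $[-R,R]$. All constants below depend only on $\lambda$ and $R$.

Suppose first that $t$ is large, and put $\tau=\nu(x)-1/t\ge\tau_*/2$. The interval $\{\nu>\tau\}$ contains $x$ and lies in $[-H,H]$, where $H=\sigma^2/(2\tau_*)$. Let $\eta$ be the exit time from this interval. Let $\psi(y)=y^+$ if $x\le0$, and $\psi(y)=y^-$ otherwise. By Theorem 3(c) and optional stopping,
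$$\mathbb E\psi(x+S_\eta)-\tau\,\mathbb E\eta=v_\tau(x)-x^+>0. \tag{1}$$
Apply the same exit rule to the lead in the Bernoulli problem, and write $\mathbb E'$ for expectation there. The advantage of this rule over stopping is
$$\mathbb E'\big[\psi(X_\eta)/(t+\eta)\big]-c\,\mathbb E'\eta .$$

Before exit, the success probability is within $H/t$ of $\lambda$, and a fixed number of consecutive successes forces an exit. Hence in both models the remaining duration from any position has bounded mean. Couple the outcomes so that, while they agree, each step has probability at most $H/t$ of disagreement. The total probability of a disagreement is then $O(1/t)$. Since $\psi\le H+1$ at exit and $1-t/(t+\eta)\le\eta/t$, we obtain
$$
\mathbb E'\eta=\mathbb E\eta+O(1/t),\qquad
\mathbb E'\frac{t\,\psi(X_\eta)}{t+\eta}=\mathbb E\psi(x+S_\eta)+O(1/t).
$$
By (1), there are $K_1$ and $t_1>2K_1/\tau_*$ such that the advantage is positive whenever $t\ge t_1$ and
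$$ct<\nu(x)-K_1/t. \tag{2}$$

Let $t\ge t_1$. If $ct\le\tau_*/2$, then (2) holds by the choice of $t_1$. Otherwise $K_1/t<2K_1c/\tau_*$, and (2) follows from the hypothesis once $K\ge2+2K_1/\tau_*$.

Only finitely many states have $t<t_1$. In each of them some fixed number of samples strictly improves the expected stopping reward, so the policy samples in all of them when $c$ is small. The hypothesis forces $c\le1/(4K)$, so enlarging $K$ covers these states too. ∎

Since $\nu\le\lambda(1-\lambda)$, part (a) contains the bound of Hay et al. It also improves their $O(c^{-2})$ running time.

**Corollary 5.** *As $c\to0$, the optimal policy can be computed in $O(c^{-1}\log(1/c))$ arithmetic operations, uniformly in $\lambda$.*

*Proof.* Sampling requires $n+3<\sigma^2/c$ and $|X|<\sigma^2/(4c(n+3))$. The leads at a given level are one unit apart, so level $n$ has at most $1+\sigma^2/(2c(n+3))$ such states. Every other state has value equal to its stopping reward. Sum over $n$ and use backward induction. ∎

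## 3 The worst case over the known arm

To keep sampling, the lead must remain in a shrinking interval while moving by steps of fixed size. This observation determines the worst case up to an additive constant.

**Theorem 6.** *For every $c>0$,*
$$\frac1{8c}-7<\max_\lambda N(\lambda,c)<\frac1{8c}.$$
*Moreover, for every $\lambda$,*
$$N(\lambda,c)<\frac{\lambda(1-\lambda)}{2c}+\frac1{\min(\lambda,1-\lambda)}. \tag{3}$$

*Proof.* By symmetry assume $\lambda\le1/2$. For $0<h\le q/2$, let $\phi(y)=\frac12[(y-h)^++(y+h)^+]$. This dominates $y^+$, with equality for $|y|\ge h$. The function $L\phi(y)=\frac12[g(y-h)+g(y+h)]$ is piecewise linear with compact support, and its slope can decrease only at $y=\pm h$. Its maximum is therefore
$$\tfrac12\big[\sigma^2+\max(g(2h),g(-2h))\big]=\lambda(q-h).$$
By Theorem 3(a),
$$\nu(x)\le\lambda(q-h)\qquad\text{for }|x|\ge h. \tag{4}$$

Take $h=q/2$. By Theorem 4(a), once $c(n+3)\ge\sigma^2/2$ the policy samples only when $|X|<q/2$. From this interval a single success causes an exit, and so do $\lceil q/\lambda\rceil$ failures. Since $\lceil q/\lambda\rceil<1/\lambda$, this proves (3).

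Now take $h=\min(\lambda,q/2)$. The bound in (4) is $\lambda(1-2\lambda)$ or $\sigma^2/2$, and both are at most $1/8$. Let $n_0=\lceil1/(8c)\rceil-3$. If $n_0\ge0$, then from level $n_0$ onward sampling requires $|X|<h$. One success or two failures cause an exit, so $N\le n_0+2<1/(8c)$.

If $n_0<0$, then $c\ge1/16$. Sampling requires $c(n+3)<1/4$, so either $N=0$, or $N=1$ and $c<1/12$. In both cases $N<1/(8c)$.

For the lower bound we may assume $1/(8c)\ge7$. Take $\lambda=1/2-2c$, and let the outcomes alternate, beginning with a failure. We show that the policy samples along this path whenever $t+5\le1/(8c)$.

When $t$ is even, $\mu=1/2$. Sample once, and select the known arm exactly when the sample fails. The advantage over stopping is
$$G_t=\frac12\Big(\lambda-\frac t{2(t+1)}\Big)-c=\frac1{4(t+1)}-2c>0.$$

When $t$ is odd, $t\ge3$ and $\mu=(t-1)/(2t)<\lambda$. Sample once. Select the known arm after a failure, and use the preceding rule after a success. The advantage is
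$$\mu(2c+G_{t+1})-c=\frac{t-1}{8t(t+2)}-c>\frac1{8(t+5)}-c\ge0.$$

The policy thus samples at every level $n\le1/(8c)-7$ of the path, and $N>1/(8c)-7$. ∎

## 4 The exact constant

The extremal $\lambda$ in Theorem 6 varies with $c$. For a fixed $\lambda$, we use the fact that the two possible steps $q$ and $-\lambda$ differ by one. Whatever the outcomes,
$$X\equiv-\lambda t\pmod 1. \tag{5}$$
The lead modulo one is thus a deterministic rotation of the circle. Sampling can go on for long only if the sampling region covers the orbit of this rotation.

### 4.1 The asymptotic horizon

By Theorem 3(b), there is a unique $\ell\in(-1,0)$ with $\nu(\ell)=\nu(\ell+1)$. Call this common value $\kappa_0(\lambda)$. Then
$$\{\nu>\kappa_0\}=(\ell,\ell+1),\qquad \kappa_0=\max_x\min\big(\nu(x),\nu(x+1)\big). \tag{6}$$

**Definition 7.** For irrational $\lambda$, the **horizon constant** is $\kappa(\lambda)=\kappa_0(\lambda)$. For $\lambda=p/m$ in lowest terms, it is $\kappa(\lambda)=\min(\nu(a),\nu(b))$, where $a$ and $b$ are the least and greatest of the $m$ multiples of $1/m$ in $(\ell,\ell+1]$.

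In both cases $\kappa\ge\kappa_0$.

**Theorem 8.** *For every $\lambda\in(0,1)$, we have $cN(\lambda,c)\to\kappa(\lambda)$ as $c\to0$. More precisely, the following hold for all $c>0$.*

(a) *$N(\lambda,c)\ge\kappa/c-K$, where $K$ depends only on $\lambda$.*

(b) *If $\lambda=p/m$ in lowest terms, then $N(\lambda,c)\le\kappa/c+m-1$.*

(c) *If $\lambda$ is irrational and $Q$ is the denominator of any of its continued fraction convergents, then $N(\lambda,c)\le\kappa/c+1/(Qc)+Q$.*

*Proof.* (a) Let $J=(\ell,\ell+1]$. Every possible lead in $J$ has $\nu\ge\kappa$. Each also has a successor in $J$: take a success if $X\le\ell+\lambda$, and a failure otherwise.

If the initial lead $1-2\lambda$ is outside $J$, repeated steps toward $J$ enter it, because each step is shorter than one. We obtain an infinite path, independent of $c$, that stays in $[-1,1]$ and eventually stays in $J$.

Apply Theorem 4(b) with $R=1$. For small $c$, the policy samples in the finitely many states before the path enters $J$. It continues to sample while $c(n+K)\le\kappa$. This proves (a) for small $c$, and enlarging $K$ covers the other values.

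(b) By Theorem 4(a), from level $(\lceil\kappa/c\rceil-3)^+\le\kappa/c$ onward, sampling requires $\nu(X)>\kappa$. All leads are multiples of $1/m$, and at most $m-1$ such multiples satisfy this inequality. By (5), the leads at $m$ consecutive levels are distinct. So at most $m-1$ further samples are taken.

(c) Put $\delta=1/Q$. Once $c(n+3)\ge\kappa+\delta$, sampling requires $\nu(X)>\kappa+\delta$. By (6) and the Lipschitz property, this forces $X\in(\ell+\delta,\ell+1-\delta)$.

The convergent is within $Q^{-2}$ of $\lambda$. Hence, modulo one, the points $j\lambda$ for $0\le j<Q$ are the $Q$ multiples of $1/Q$, each displaced by less than $1/Q$ in a common direction. They meet every closed arc of length $2/Q$. By (5), among any $Q$ consecutive levels there is one at which $X$ is within $\delta$ of $\ell$ modulo one. The policy cannot sample there, which proves (c).

Since $Q$ can be arbitrarily large, the limit follows in both cases. ∎

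The error term is thus $O(1)$ for rational $\lambda$. For irrationals with bounded partial quotients, choosing $Q$ of order $c^{-1/2}$ gives an error of $O(c^{-1/2})$.

### 4.2 A formula for the constant

Let $\zeta$ be the first time at which $S$ leaves $(-q,\lambda)$, and put
$$T=\mathbb E\zeta,\qquad P=\Pr(S_\zeta\ge\lambda),\qquad M=\mathbb ES_\zeta^+=\mathbb ES_\zeta^-.$$
Since $\mathbb ES_\zeta=0$, we have $0<P<1$.

These quantities are explicit, because at most one path of each length remains in the interval. Let $m$ be the denominator of $\lambda$, with $m=\infty$ if $\lambda$ is irrational. The event $\zeta\ge i$ is possible exactly when $i<m$. On that event $S_{i-1}=\lambda-\{i\lambda\}$, and there have been $\lfloor i\lambda\rfloor$ upward steps. A further upward step leads to $1-\{i\lambda\}$, and is an exit exactly when $\{i\lambda\}\le q$. Setting $w_i=\lambda^{\lfloor i\lambda\rfloor}q^{\,i-1-\lfloor i\lambda\rfloor}$, we get
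$$
T=\sum_{1\le i<m}w_i,\qquad
P=\lambda\sum_{\substack{1\le i<m\\ \{i\lambda\}\le q}}w_i,\qquad
M=\lambda\sum_{\substack{1\le i<m\\ \{i\lambda\}\le q}}\big(1-\{i\lambda\}\big)w_i. \tag{7}
$$
The infinite series converge geometrically.

**Theorem 9.** *For every $\lambda$,*
$$\kappa_0=\frac{M}{T+(1-P)/\lambda+P/q}.$$
*If $\lambda=p/m$ in lowest terms, put $z=\kappa_0(q-\lambda)/\sigma^2$ and $\theta=\{mz\}$. Then*
$$\kappa=\kappa_0+\frac1m\min\left(\frac{(1-\theta)P}{T+1/\lambda},\ \frac{\theta(1-P)}{T+1/q}\right).$$

*Proof.* For $y\in[-\lambda,q]$, consider the interval $(y-q,y+\lambda)$, whose closure contains zero. Start the walk at an endpoint, take one step, and continue for as long as the walk is inside the interval.

From the left endpoint, the first step leads to $y$ with probability $\lambda$, and otherwise ends the walk with no gain. The expected gain is $\lambda(M+Py)$, and the expected duration is $1+\lambda T$. From the right endpoint, measuring the gain by the negative part, the corresponding quantities are $q(M-(1-P)y)$ and $1+qT$. The two ratios in Definition 2 are therefore
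$$A(y)=\frac{M+Py}{T+1/\lambda},\qquad B(y)=\frac{M-(1-P)y}{T+1/q}.$$

By (6) and Theorem 3(c), $Lv_{\kappa_0}=\kappa_0$ on $[\ell,\ell+1]$. Also $v_{\kappa_0}(x)=x^+$ outside $(\ell,\ell+1)$. Optional stopping gives
$$A(\ell+q)=B(\ell+q)=\kappa_0 .$$
Solving these two linear equations yields the formula for $\kappa_0$, together with $\ell+q=z$.

Now let $\lambda=p/m$, and put $u(x)=v_\kappa(x)-x^+\ge0$. Since $a\ne b$, we have $\kappa<\nu(0)$, so the closure of $\{\nu>\kappa\}$ contains $[a,b]$. Thus $Lv_\kappa=\kappa$ on $[a,b]$. Moreover $u$ vanishes at all multiples of $1/m$ outside $[a,b]$.

Apply the endpoint rule from $a$, with the interval $(a,a+1)$, and let $\eta$ be its duration. Every step is taken from a point of $[a,b]$, and the only possible final position in $[a,b]$ is $a$. Optional stopping gives
$$\mathbb E(a+S_\eta)^+-a^+-\kappa\,\mathbb E\eta=u(a)\Pr(S_\eta\ne0).$$
Hence $A(a+q)\ge\kappa$, with equality if $\nu(a)=\kappa$. The same argument from $b$, with the interval $(b-1,b)$, gives $B(b-\lambda)\ge\kappa$, with equality if $\nu(b)=\kappa$. Therefore
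$$\kappa=\min\big(A(a+q),B(b-\lambda)\big).$$
Finally, $a+q$ is the least multiple of $1/m$ exceeding $z$. So $a+q=z+(1-\theta)/m$ and $b-\lambda=z-\theta/m$. Substitute these and use $A(z)=B(z)=\kappa_0$. ∎

**Example 1.** For $\lambda=1/2$ we have $(T,P,M)=(1,\frac12,\frac14)$ and $\theta=0$. For $\lambda=1/3$ we have $(T,P,M)=(\frac53,\frac59,\frac8{27})$, which gives $\kappa_0=\frac{16}{207}$ and $\theta=\frac8{23}$. Thus
$$N(\tfrac12,c)=\frac1{12c}+O(1),\qquad N(\tfrac13,c)=\frac{16}{171c}+O(1).$$
The second horizon is the longer one, although the bound $\lambda(1-\lambda)/c$ is largest at $1/2$.

### 4.3 Dependence on the known arm

**Corollary 10.** *We have $\lambda(1-\lambda)/3\le\kappa(\lambda)\le\lambda(1-\lambda)/2$. The function $\kappa$ is continuous exactly at the irrationals and at $1/2$.*

*Proof.* The upper bound follows from (3) and Theorem 8. For the lower bound, write $\kappa_0/\sigma^2=M/D$, where by Wald's second identity
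$$D=\sigma^2T+q(1-P)+\lambda P=\mathbb ES_\zeta^2+q(1-P)+\lambda P.$$
At an upper exit $S_\zeta\in[\lambda,1]$, so $S_\zeta^2+\lambda\le(1+\lambda)S_\zeta$. At a lower exit $|S_\zeta|\in[q,1]$, so $S_\zeta^2+q\le(1+q)|S_\zeta|$. Taking expectations gives $D\le3M$.

By (6) and Theorem 3(d), $\kappa_0$ is continuous. By Theorem 9, $0\le\kappa-\kappa_0\le1/m$ at rationals of denominator $m$. So $\kappa(\lambda')\to\kappa_0(\lambda)$ as $\lambda'\to\lambda$ with $\lambda'\neq\lambda$, and $\kappa$ is continuous exactly where it equals $\kappa_0$. This includes the irrationals and $1/2$.

By symmetry, it remains to show that $\theta\ne0$ when $\lambda=p/m<1/2$. Here $mz=(m-2p)M/D$ lies strictly between $0$ and $m-2p$, since $0<M/D\le1/2$.

The integer $m^{m-2}w_i$ is divisible by $m$ for $i<m-1$, while $\omega=m^{m-2}w_{m-1}$ is coprime to $m$. Also $\{(m-1)\lambda\}=q$. By (7), the numbers $m^mM$ and $m^mD$ are integers, and modulo $m$ they satisfy
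$$m^mM\equiv p^2\omega,\qquad m^mD\equiv p(m-p)\omega+(2p-m)p\,\omega=p^2\omega .$$
Since $p^2\omega$ is a unit modulo $m$, an integer value of $mz$ would be congruent to $m-2p$. No integer strictly between $0$ and $m-2p$ has that property. ∎

## 5 Other priors

Some condition on the prior is needed for a finite horizon, as the two-point prior in Example 3 of Hay et al. (2012) shows. A local condition suffices, and for irrational $\lambda$ it leaves the constant unchanged.

**Theorem 11.** *Replace the uniform prior by any prior on $[0,1]$ that has, in a neighborhood of $\lambda$, a density that is positive and continuous at $\lambda$. Then its horizon $N$ satisfies*
$$\kappa_0(\lambda)\le\liminf_{c\to0}cN\le\limsup_{c\to0}cN\le\frac{\lambda(1-\lambda)}2 .$$
*If $\lambda$ is irrational, then $cN\to\kappa(\lambda)$.*

*Proof.* Reflecting the prior if necessary, assume $\lambda\le1/2$. Let $\mu$ be the posterior mean, let $\mu_\uparrow$ and $\mu_\downarrow$ be its values after one more success or failure, and put $Y=n(\mu-\lambda)$.

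*Step sizes.* Consider any sequence of states with $n\to\infty$ along which the distance from $\lambda$ to $[\mu_\downarrow,\mu_\uparrow]$ tends to zero. We claim that
$$\mu\to\lambda,\qquad n(\mu_\uparrow-\mu)\to q,\qquad n(\mu-\mu_\downarrow)\to\lambda. \tag{8}$$

The density is bounded above and away from zero near $\lambda$. So if $s/n$ tends to a point sufficiently near $\lambda$, the posterior mass outside any neighborhood of that point is exponentially small. The posterior mean at a given level is increasing in $s$. Comparing with states having $s/n\to\lambda\pm\varepsilon$, we see that our hypothesis forces $s/n\to\lambda$.

Up to exponentially small mass, the posterior is then the $\mathrm{Beta}(s+1,f+1)$ law reweighted by a bounded function that is positive and continuous at $\lambda$. Under the beta law, $\sqrt n(\Theta-\mathbb E\Theta)$ has variance tending to $\sigma^2$ and bounded fourth moment. By Cauchy–Schwarz, reweighting changes its first two moments by $o(1)$. The posterior variance therefore satisfies $n\operatorname{Var}\Theta\to\sigma^2$. Now (8) follows from the identities
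$$\mu_\uparrow-\mu=\frac{\operatorname{Var}\Theta}{\mu},\qquad \mu-\mu_\downarrow=\frac{\operatorname{Var}\Theta}{1-\mu}.$$
In particular, uniformly for bounded $Y$, the success probability is $\lambda+o(1)$, and the two steps of $Y$ are $q+o(1)$ and $-\lambda+o(1)$.

*Upper bounds.* Fix $\tau,\varepsilon>0$. We show that if $n_0$ is large and $cn_0\ge\tau+\varepsilon$, then sampling at level $n_0$ requires $\nu(Y)>\tau$. On levels $n\ge n_0$, define
$$W=\lambda+\frac{v_\tau\big(n_0(\mu-\lambda)\big)}{n_0}.$$
If $[\mu_\downarrow,\mu_\uparrow]$ is farther than $\sigma^2/(4\tau n_0)$ from $\lambda$, then $W$ is affine in $\mu$ on that interval, and its expected increment is zero.

Otherwise, by (8), the increment of $n_0\mu$ lies in $[-(1+\varepsilon)\lambda,(1+\varepsilon)q]$ once $n_0$ is large. It has mean zero, so it is dominated in convex order by $(1+\varepsilon)\xi$. By Theorem 3(c), the expected increment of $W$ is at most $(\tau+\varepsilon)/n_0\le c$. The majorant principle proves the assertion.

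Take $\tau=\sigma^2/2+\varepsilon$ and let $c$ be small. By (4) and the Lipschitz property, sampling beyond level $(\sigma^2/2+2\varepsilon)/c$ requires $|Y|<q/2-\varepsilon$. One success or a bounded number of failures then ends the run. This gives the general upper bound.

For irrational $\lambda$, take $\tau=\kappa_0+\varepsilon$. Sampling beyond level $(\kappa_0+2\varepsilon)/c$ requires $Y\in(\ell+\varepsilon,\ell+1-\varepsilon)$. Choose $Q$ so that any $Q$ consecutive points of a rotation orbit come within $\varepsilon/2$ of $\ell$ modulo one. Over $Q$ sampling steps, $Y$ follows such an orbit up to $o(1)$. So for small $c$ the run ends within $Q$ steps, and $\limsup cN\le\kappa_0$.

*Lower bound.* On $J_\varepsilon=[\ell-\varepsilon,\ell+1+\varepsilon]$ we have $\nu\ge\kappa_0-\varepsilon$. By truncation and compactness, there are finitely many bounded stopping rules such that, at each point of $J_\varepsilon$, one of them has ratio above $\kappa_0-2\varepsilon$ in Definition 2.

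Apply such a rule to the actual outcomes. By (8), it improves the expected stopping reward by $(\mathbb E(Y+S_\eta)^+-Y^++o(1))/n$, and its expected duration is $\mathbb E\eta+o(1)$. Hence there is $n_1$, independent of $c$, such that the policy samples whenever
$$n\ge n_1,\qquad Y\in J_\varepsilon,\qquad cn\le\kappa_0-3\varepsilon.$$

For $n_1$ large, every state with $n\ge n_1$ and $Y\in J_\varepsilon$ has a successor with $Y\in J_\varepsilon$, chosen as in Theorem 8(a). Level $n_1$ also contains such a state. Indeed, its extreme posterior means lie on opposite sides of $\lambda$, so some state of level $n_1-1$ has $\mu_\downarrow\le\lambda\le\mu_\uparrow$. By (8), the values of $Y$ at its successors straddle zero and differ by $1+o(1)$, so one of them lies in $J_\varepsilon$.

Finally, for small $c$ the policy samples in every state below level $n_1$, because each of these finitely many posteriors has mass on both sides of $\lambda$. Thus $\liminf cN\ge\kappa_0-3\varepsilon$ for every $\varepsilon>0$. ∎

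## 6 Several uncertain arms

Now let there be $k\ge2$ independent Bernoulli arms with uniform priors. The agent may sample any arm at cost $c$, or stop and receive $\max_i\mu_i$. Let $N_k(c)$ be the horizon of any optimal policy. The upper bound below is a direct extension of the argument of Hay et al., for which we claim no novelty (see also Hay, 2016). The lower bound shows that it has the right order in $k$ and $c$ jointly.

**Theorem 12.** *For all $k\ge2$ and $c>0$,*
$$k\Big(\frac1{12c}-6\Big)<N_k(c)\le k\Big(\frac1{4c}-2\Big)^+.$$

*Proof.* Let $n_i$ be the number of samples of arm $i$. Let $W$ be the optimal value when arm $i$ is replaced by a known arm of value $\mu_i$. Then $W\le V^*$, and $W$ is nondecreasing and 1-Lipschitz in $\mu_i$.

Sampling another arm raises $W$ by at most $c$ in expectation, by the Bellman equation. Sampling arm $i$ raises it by at most $\mu_i(1-\mu_i)/(n_i+3)$, which is strictly less than $c$ when $n_i+3>1/(4c)$. On those states the majorant principle gives $V^*=W$, and sampling arm $i$ is strictly suboptimal. This proves the upper bound.

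For the lower bound, let the outcomes of each arm alternate, beginning with a failure. With $t_j=n_j+2$, the mean $\mu_j$ is $1/2$ when $t_j$ is even and $1/2-1/(2t_j)$ when $t_j$ is odd. Let $i$ be a least-sampled arm, put $t=t_i$, and let $\lambda=\max_{j\ne i}\mu_j$.

If $t$ is odd, then $t\ge3$ and $\mu_i\le\lambda\le1/2$. Sample arm $i$, and sample it again after a success. Select it after two successes, and otherwise select the best other arm. The expected gain before costs is at least $\mu_i/(4(t+2))$, and the expected duration is $1+\mu_i$. Their ratio is at least
$$\frac{t-1}{4(3t-1)(t+2)}>\frac1{12(t+4)}.$$

If $t$ is even, then $\mu_i=1/2\ge\lambda\ge1/2-1/(2(t+1))$. Sample arm $i$, and sample it again after a failure. Select the best other arm after two failures, and otherwise select arm $i$. The expected duration is $3/2$, and the expected gain before costs is at least
$$\frac{t+2}{4(t+1)}\Big(\frac1{t+2}-\frac1{2(t+1)}\Big)=\frac t{8(t+1)^2}.$$
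The ratio again exceeds $1/(12(t+4))$.

On these outcomes, therefore, no optimal policy stops while some arm has $n_i+6\le1/(12c)$. ∎

## 7 Conclusion

The horizon of the one-armed Bernoulli problem is set by the depth at which the sampling region ceases to cover the orbit of a circle rotation. This gives its exact asymptotic constant for every known payoff, and for irrational payoffs the constant is shared by all priors that are regular at that payoff. In the worst case over the known payoff, the horizon is $1/(8c)$ to within seven samples.

For several uncertain arms a factor of three remains between our bounds. Closing it appears to require a description of which arm the optimal policy samples when several posterior means nearly coincide.
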